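\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate,geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}[lemma]{Remark}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{setting}[lemma]{Setting}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Algorithms which rarely reuse function values suffer from\\
the curse of dimensionality for Hamilton-Jacobi-Bellman\\
equations with Euclidean Lipschitz nonlinearities}
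\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\sloppy
\maketitle

\begin{abstract}
Hutzenthaler and Nguyen found a Hamilton-Jacobi-Bellman equation for which
the errors of certain multilevel Picard (MLP) approximations are not
polynomially bounded in the dimension $d$. We prove worst-case lower bounds
for all randomized algorithms which access the equation only through
function values and in which each value influences at most $R$ later
evaluation points, in a pattern chosen in advance. For MLP approximations
$R$ is at most logarithmic in the cost, whatever the sample sizes, sampling
distributions and truncations. If $R\le d^{\vartheta}$ with $\vartheta<1$,
then accuracy $d^{-3}$ requires superpolynomially many evaluations, already
for drift control of Brownian motion with a constant control set in the
Euclidean unit ball. For nonlinearities which may also depend on time and
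space, and for logarithmic $R$, we obtain matching bounds. Under a Euclidean
Lipschitz condition the optimal exponent of $d$ at accuracy $\eps$ is
$(2+o(1))\ln(1/\eps)/\ln\ln(1/\eps)$. Under an $\ell^p$-Lipschitz condition
with $2<p<\infty$ polynomial cost is possible, and the optimal exponent of
$1/\eps$ is $2p/(p-2)$.
\end{abstract}

\tableofcontents

\section{Introduction}

Stochastic control problems with many state variables lead to
Hamilton-Jacobi-Bellman (HJB) equations in high dimensions. We say that a
method for such equations suffers from the curse of dimensionality if its
cost is not bounded by a polynomial in the dimension $d$ and the reciprocal
of the accuracy $\eps$.

The following problem is our main example. Let $W$ be a $d$-dimensional
standard Brownian motion, let $g\colon\R^d\to\R$ be Lipschitz continuous,
let $A$ be a nonempty, compact, convex and symmetric subset of the Euclidean
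unit ball, and let
\begin{equation}\label{eq:control}
u(t,x)=\sup_{C}\E\Big[g\Big(x+\int_t^1C_s\,ds+W_1-W_t\Big)\Big],
\end{equation}
where $C$ ranges over the progressively measurable $A$-valued processes. The
associated HJB equation (cf.\ \cite{YZ}) is
\begin{equation}\label{eq:pde}
\partial_tu+\tfrac12\Delta_xu+f(t,x,\nabla_xu)=0,\qquad u(1,\cdot)=g,
\end{equation}
with the seminorm $f(t,x,z)=\max_{c\in A}\ip cz$. This nonlinearity is
$1$-Lipschitz for the Euclidean norm.

Multilevel Picard (MLP) approximations \cite{EHJK,HJKNW} solve
\eqref{eq:pde} at polynomial cost under conditions of the form
$|f(t,x,z)-f(t,x,z')|\le\sum_iL_i|z_i-z_i'|$ with $\sum_iL_i$ bounded in
$d$; see \cite{HJK,NNW}. The work closest to ours is \cite{HN}. There
Hutzenthaler and Nguyen exhibit a problem of the form \eqref{eq:control} for
which the MLP approximation of $(u,\nabla_xu)(0,0)$ with $n$ levels and
Monte Carlo base $m$ has $L^2$-error at least of order $d^{n/2}$ as
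$d\to\infty$. This leaves open whether other parameters, a truncation, or a
better estimator of the gradient would help. In their example, for instance,
a single level with a large base is accurate. Recently Beretti, Do,
Fern\'andez-Hern\'andez, Jentzen, and Kuckuck \cite[Theorem~1.1]{RLP}
obtained the cost $O(d^2\eps^{-7})$ with a different method, for
nonlinearities which have a Lipschitz continuous gradient as well. Their
method evaluates the nonlinearity at least $4d$ times around each computed
gradient; see \cite[(1.13)--(1.15)]{RLP}. An MLP approximation evaluates it
once.

We show that this one feature of MLP approximations forces the curse of
dimensionality. To state our results we specify the problems and the
algorithms. We write $\|\cdot\|_p$ for the $\ell^p$-norm and
$\|\cdot\|=\|\cdot\|_2$. For $p\in[2,\infty)$ let $\cC_{d,p}$ be the set of
pairs of continuous functions $f\colon[0,1]\times\R^d\times\R^d\to\R$,
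$g\colon\R^d\to\R$ which satisfy for all arguments that
\[
f(t,x,0)=0,\quad |f(t,x,z)-f(t,x,z')|\le\|z-z'\|_p,\quad
|g(x)-g(x')|\le\|x-x'\|.
\]
Note that $\cC_{d,p}\subseteq\cC_{d,2}$. Let $\cC_{d,*}\subseteq\cC_{d,2}$
consist of the pairs in which $f$ is a seminorm in $z$ and does not depend
on $(t,x)$. These are the problems \eqref{eq:control} with $1$-Lipschitz
$g$. The task is to approximate the number $u(0,0)$, where $u$ is the mild
solution of \eqref{eq:pde}; see Lemma~\ref{lem:mild}.

We regard $(f,g)$ as one function $F$ on the disjoint union $\cX$ of
$[0,1]\times\R^d\times\R^d$ and $\R^d$. An \emph{algorithm with $N$
evaluations} is given by sets $P_j\subseteq\{1,\dots,j-1\}$ such that
$i\in P_j$ implies $P_i\subseteq P_j$, and by Borel maps
$\Xi_j\colon\R^{P_j}\to\cX$. It computes
\begin{equation}\label{eq:run}
\xi_j=\Xi_j\big((y_i)_{i\in P_j}\big),\qquad y_j=F(\xi_j),\qquad
j=1,\dots,N,
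\end{equation}
and returns an arbitrary Borel function of $(y_1,\dots,y_N)$. Thus $P_j$
lists the values which may influence the $j$-th evaluation point, directly
or indirectly. All sets and maps may depend measurably on a random element
whose law does not depend on $F$. The algorithm has \emph{reuse at most $R$}
if every index belongs to at most $R$ of the sets $P_j$. It has
\emph{accuracy $\eps$} on a set of problems if, for each of them, its output
is within $\eps$ of $u(0,0)$ with probability at least $3/4$. For
$p\in[2,\infty)\cup\{*\}$ let $N_p(d,\eps,R)\in\N\cup\{\infty\}$ be the
least number of evaluations of an algorithm with reuse at most $R$ and
accuracy $\eps$ on $\cC_{d,p}$.

An MLP approximation with $N$ evaluations has reuse at most $\log_2N$. This
stays true if one changes the sample sizes and the sampling distributions or
replaces the averages by arbitrary functions; see Remark~\ref{rem:reuse}.
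Our first theorem therefore excludes polynomial cost for all these variants
at once.

\begin{theorem}\label{thm:const}
For every $h\in\N$ there exists $d_0\in\N$ such that for all $d\ge d_0$,
$R\in[1,\infty)$ it holds that
\[
N_*(d,d^{-3},R)\ge\Big(\frac{d}{600hR}\Big)^h.
\]
In particular, for all $\vartheta\in[0,1)$, $c\in[0,\infty)$ it holds that
$\lim_{d\to\infty}d^{-c}N_*(d,d^{-3},d^\vartheta)=\infty$.
\end{theorem}

On the larger class $\cC_{d,2}$ we determine how strong the curse is.

\begin{theorem}\label{thm:two}
Let $h,d\in\N$, $R\in[1,\infty)$.
\begin{enumerate}[i)]
\item If $d\ge\max\{2,40h^2\ln d\}$, then
$N_2\big(d,(10^{-4}/\sqrt h)^h,R\big)\ge\big(d/(128hR)\big)^h$.
\item It holds that $N_2\big(d,(10^{7}/\sqrt h)^h,h\big)\le(100h^2d)^h$.
\item Both the lower and the upper limit of $\ln N_2(d,\eps,\ln d)/\ln d$ as
$d\to\infty$ are
\[
(2+o(1))\frac{\ln(1/\eps)}{\ln\ln(1/\eps)}\qquad\text{as }\eps\to0.
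\]
\end{enumerate}
\end{theorem}

Up to exponential factors, $h^{-h/2}$ is the worst-case error of $h$ exact
Picard iterations \cite{HKN}. So, with small reuse, the accuracy of each
further Picard iteration costs a factor $d$. The upper bound comes from an
MLP approximation whose base is proportional to $d$. Our third theorem shows
that $p=2$ is critical and finds the optimal rate for larger $p$.

\begin{theorem}\label{thm:p}
Let $p\in(2,\infty)$.
\begin{enumerate}[i)]
\item For every $\delta>0$ there exists $C>0$ such that for all $d\in\N$,
$\eps\in(0,1]$ it holds that
$N_p(d,\eps,C\ln(2d/\eps))\le Cd^\delta\eps^{-\frac{2p}{p-2}-\delta}$.
\item If $C,r>0$ satisfy for all $d\in\N$, $\eps\in(0,1]$ that
$N_p(d,\eps,C(\ln(2d/\eps))^C)\le Cd^C\eps^{-r}$, then $r\ge\frac{2p}{p-2}$.
\end{enumerate}
\end{theorem}

All our lower bounds use nonlinearities which are seminorms in $z$, that is,
HJB equations. They are worst-case bounds, so the bad equation may depend on
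the algorithm. They do not cover evaluations of derivatives, and they say
nothing if $R\ge d$. In particular, they do not apply to the method of
\cite{RLP}, or to regression and learning methods which choose many
evaluation points from one fitted model.

Our examples hide a chain of random directions in a convex function. This
idea comes from lower bounds in convex optimization \cite{NY,Nem}, and the
loss of one factor $d$ per level resembles the classical cost of recursive
Fourier sampling \cite{BV}. What we add is a counting argument for the reuse
and two families of HJB equations whose values depend on the end of the
chain. The upper bounds adapt the error analysis of \cite{HJK}, combined for
$p>2$ with medians of means \cite{NY} and soft thresholding \cite{DJ}.

Theorem~\ref{thm:const} is proved in Section~\ref{sec:const}.
Theorems~\ref{thm:two} and~\ref{thm:p} follow from Corollary~\ref{cor:upper},
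Theorem~\ref{thm:lower}, and Corollary~\ref{cor:lower}.

\section{Upper bounds for MLP approximations}

Throughout this section $Z$ is a standard normal vector in $\R^d$ and
$X_{t,s}^x=x+\sqrt{s-t}\,Z$. We use the Gaussian Poincar\'e inequality
$\mathrm{Var}(\varphi(Z))\le\E[\|\nabla\varphi(Z)\|^2]$. We also use that
for all square integrable real random variables $Y$ and all $\lambda>0$
\begin{equation}\label{eq:bessel}
\|\E[YZ]\|\le\|Y\|_{L^2}\qquad\text{and}\qquad
\int_0^\infty\frac{e^{-\lambda r}}{\sqrt r}\,dr=\sqrt{\frac\pi\lambda},
\end{equation}
where the first statement is Bessel's inequality. The next lemma fixes the
notion of solution. Its second part shows in particular that classical
solutions with bounded derivatives give the same value at $(0,0)$.

\begin{lemma}\label{lem:mild}
Let $(f,g)\in\cC_{d,2}$.
\begin{enumerate}[i)]
\item There is a unique bounded Borel function
$V\colon[0,1)\times\R^d\to\R^d$ such that
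\begin{equation}\label{eq:V}
V(t,x)=\frac{\E[g(X^x_{t,1})Z]}{\sqrt{1-t}}
+\int_t^1\frac{\E[f(s,X^x_{t,s},V(s,X^x_{t,s}))Z]}{\sqrt{s-t}}\,ds,
\end{equation}
and $\|V(t,x)\|\le2e^{4\pi(1-t)}$. We call
$u(t,x)=\E[g(X^x_{t,1})]+\int_t^1\E[f(s,X^x_{t,s},V(s,X^x_{t,s}))]\,ds$ the
mild solution of \eqref{eq:pde}.
\item Let $U\in C([0,1]\times\R^d,\R)$ be $C^{1,2}$, with at most
polynomially growing derivatives, on each of finitely many closed time
intervals which cover $[0,1]$. Let
$\mathcal R=\partial_tU+\frac12\Delta_xU+f(\cdot,\cdot,\nabla_xU)$. Then
\[
|u(0,0)-U(0,0)|\le(1+e^{4\pi})\Big(\|g(Z)-U(1,Z)\|_{L^2}
+\int_0^1\|\mathcal R(t,\sqrt tZ)\|_{L^2}\,dt\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mild}]
By \eqref{eq:bessel} the right-hand side of \eqref{eq:V} defines a
contraction with constant $\frac12$ for the norm
$\sup_{t,x}e^{-4\pi(1-t)}\|V(t,x)\|$. It maps $0$ to the gradient of the
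$1$-Lipschitz function $x\mapsto\E[g(X^x_{t,1})]$. This proves i).

For ii) let $\gamma=\|g(Z)-U(1,Z)\|_{L^2}$,
$r(t)=\|\mathcal R(t,\sqrt tZ)\|_{L^2}$, and
$D(t)=(\E[\|(V-\nabla_xU)(t,\sqrt tZ)\|^2])^{1/2}$. By Duhamel's formula,
$U$ and $\nabla_xU$ satisfy the two identities in i) with $U(1,\cdot)$ in
place of $g$ and $f-\mathcal R$ in place of $f$. Hence \eqref{eq:bessel} and
Minkowski's inequality give
\[
D(t)\le\frac\gamma{\sqrt{1-t}}+\int_t^1\frac{D(s)+r(s)}{\sqrt{s-t}}\,ds.
\]
We multiply by $e^{4\pi t}$ and integrate. By \eqref{eq:bessel} the finite
number $I=\int_0^1e^{4\pi t}D(t)\,dt$ satisfies
$I\le\frac12\big(I+e^{4\pi}(\gamma+\int_0^1r)\big)$. This and
$|u(0,0)-U(0,0)|\le\gamma+\int_0^1(D+r)$ prove ii).
\end{proof}

We next choose the rule by which samples are averaged.

\begin{lemma}\label{lem:mean}
Let $d\in\N$, $p\in[2,\infty)$, and let $B$ be the least odd integer with
$B\ge3+\log_2d$. Let $\nu=\frac12$, $\theta=\sqrt d$ if $p=2$, and let
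$\nu=\frac12-\frac1p$, $\theta=20B^\nu$ if $p>2$. Then for every $M\in\N$
there is a Borel map $\cM_M\colon(0,\infty)\times(\R^d)^M\to\R^d$ such that
for all $\tau>0$ and all i.i.d.\ $Y_1,\dots,Y_M$ with
$\sup_{\|w\|=1}\E[\ip w{Y_1}^2]\le\tau^2$ it holds that
\[
\big(\E\big[\|\cM_M(\tau,Y_1,\dots,Y_M)-\E[Y_1]\|_p^2\big]\big)^{1/2}
\le\theta\tau M^{-\nu}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
For $p=2$ take the arithmetic mean. Now let $p>2$ and $\mu=\E[Y_1]$, so that
$\|\mu\|\le\tau$. If $M<B$, take $\cM_M=0$. Otherwise form $B$ disjoint
groups of $\lfloor M/B\rfloor$ samples, and let $\bar\mu$ be the
coordinatewise median of the group means. Each coordinate of a group mean
has variance at most $\tau_1^2=2B\tau^2/M$. If a median deviates from its
target by more than $r\tau_1$, then so do at least half of the group means.
Hence $T=\|\bar\mu-\mu\|_\infty$ satisfies for all $r\ge4$ that
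$\P(T>r\tau_1)\le d\,2^Br^{-B}\le(4/r)^3$. It follows that
$\E[T^2]\le48\tau_1^2\le100B\tau^2/M$.

Let $\hat\mu_i=\mathrm{sgn}(\bar\mu_i)\max\{|\bar\mu_i|-t,0\}$ with the least
$t\ge0$ for which $\|\hat\mu\|\le\tau$, and take $\cM_M=\hat\mu$. The
threshold $T$ would give $|\hat\mu_i|\le|\mu_i|$ for all $i$, so $t\le T$.
Therefore $\|\hat\mu-\mu\|_\infty\le2T$ and $\|\hat\mu-\mu\|\le2\tau$, and
thus $\|\hat\mu-\mu\|_p\le2\tau^{1-2\nu}T^{2\nu}$. Jensen's inequality now
proves Lemma~\ref{lem:mean}.
\end{proof}

For $p=2$ and $a=\frac12$ the following recursion is that of \cite{HJK,HN},
except that the difference quotient of $g$ is symmetric.

\begin{setting}\label{set:mlp}
Let $(f,g)\in\cC_{d,p}$, let $\nu,\theta,\cM_M$ be as in
Lemma~\ref{lem:mean}, and let $a\in(0,1)$, $\rho\in(0,1]$, $A\ge2$,
$\lambda\ge4\pi\rho^{-2}$, $m\in\N$. Put
\[
K_a=2\Big(\frac{\Gamma(a)}{1-a}\Big)^{1/2},\qquad
\kappa=\max\Big\{\frac2A,\frac{K_a}{\rho\lambda^{a/2}}\Big\},\qquad
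e_n(t)=A\rho^ne^{\lambda(1-t)},
\]
and assume that $\rho m^\nu\ge1+2\kappa\theta$. Define random fields $V_n$
on $[0,1)\times\R^d$ recursively, starting from $V_0=0$. Given $(t,x)$, let
$S$ have the density $\varrho(t,s)=(1-a)(1-t)^{a-1}(s-t)^{-a}$ on $(t,1)$,
let $X=X^x_{t,S}$, and for $\ell\ge1$ let
\begin{gather*}
Y_0=\frac{g(x+\sqrt{1-t}Z)-g(x-\sqrt{1-t}Z)}{2\sqrt{1-t}}\,Z,\\
G_\ell=\frac{f(S,X,V_\ell(S,X))-f(S,X,V_{\ell-1}(S,X))}{\varrho(t,S)},
\qquad Y_\ell=\frac{G_\ell Z}{\sqrt{S-t}},
\end{gather*}
where $S$, $Z$, and the copies of $V_\ell$ and $V_{\ell-1}$ are independent.
With independent copies $Y_\ell^i$ of $Y_\ell$ let
\[
V_n(t,x)=\sum_{\ell=0}^{n-1}\cM_{m^{n-\ell}}
\big(\kappa e_\ell(t),Y_\ell^1,\dots,Y_\ell^{m^{n-\ell}}\big).
\]
Finally, for $(t,x)=(0,0)$ let $G_0=g(Z)$, and with independent copies
$G^i_\ell$ of $G_\ell$ let
$U_n=\sum_{\ell=0}^{n-1}m^{\ell-n}\sum_{i=1}^{m^{n-\ell}}G_\ell^i$.
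\end{setting}

\begin{remark}[Reuse of MLP approximations]\label{rem:reuse}
In Setting~\ref{set:mlp} and in \cite{HN} the arguments of $g$ do not depend
on any function value. An argument of $f$ depends only on the values
obtained inside the recursive call which supplies its $z$-component. Let
$P_j$ consist of these. The levels of nested calls decrease strictly, so
with $n$ levels the reuse is at most $n-1$. A call of level $n$ makes an
evaluation and calls each of the levels $1,\dots,n-1$, so $N\ge2^{n-1}$.
Hence the reuse is at most $\log_2N$. This argument allows arbitrary
positive sample sizes, arbitrarily dependent sample points chosen in
advance, and arbitrary functions of the samples in place of averages.
\end{remark}

\begin{proposition}\label{prop:upper}
Assume Setting~\ref{set:mlp} and let $n\in\N$. Then $U_n$ uses at most
$(4m)^n$ evaluations, has reuse at most $n-1$, and satisfies
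$\|U_n-u(0,0)\|_{L^2}\le A\rho^ne^\lambda$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
We first show by induction on $n\ge0$ that for all $(t,x)$
\begin{equation}\label{eq:ind}
\big(\E\big[\|V_n(t,x)-V(t,x)\|_p^2\big]\big)^{1/2}\le e_n(t).
\end{equation}
Lemma~\ref{lem:mild} gives the case $n=0$. Let $n\ge1$, assume
\eqref{eq:ind} for all smaller indices, and let $\|w\|=1$. We have
$Y_0=\varphi(Z)Z$ with an odd $1$-Lipschitz function $\varphi$. The
Poincar\'e inequality gives $\E[\varphi(Z)^2]\le1$ and
$\E[\varphi(Z)^4]\le5$, so $\E[\ip w{Y_0}^2]\le\sqrt{15}\le\kappa^2e_0(t)^2$.
For $1\le\ell<n$ the numerator of $G_\ell$ has, conditionally on $(S,Z)$, an
$L^2$-norm of at most
$e_\ell(S)+e_{\ell-1}(S)\le2\rho^{-1}e_\ell(t)e^{-\lambda(S-t)}$. Since
$1/\varrho(t,s)\le(s-t)^a/(1-a)$, we obtain
\begin{equation}\label{eq:second}
\E[\ip w{Y_\ell}^2]\le\frac{4e_\ell(t)^2}{\rho^2}
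\int_t^1\frac{e^{-2\lambda(s-t)}}{\varrho(t,s)(s-t)}\,ds
\le\kappa^2e_\ell(t)^2.
\end{equation}
By Lemma~\ref{lem:mean} the distance between $V_n(t,x)$ and
$\sum_{\ell<n}\E[Y_\ell]$, in the norm of \eqref{eq:ind}, is therefore at
most
\begin{equation}\label{eq:stat}
\sum_{\ell=0}^{n-1}\theta\kappa e_\ell(t)m^{-\nu(n-\ell)}
\le\frac{\theta\kappa\,e_n(t)}{\rho m^\nu-1}\le\frac{e_n(t)}2.
\end{equation}
Since $f(\cdot,\cdot,0)=0$, the sum $\sum_{\ell<n}\E[Y_\ell]$ telescopes to
the right-hand side of \eqref{eq:V} with $V_{n-1}$ in place of $V$. By
\eqref{eq:bessel} its Euclidean distance from $V(t,x)$ is at most
\begin{equation}\label{eq:bias}
\int_t^1\frac{e_{n-1}(s)}{\sqrt{s-t}}\,ds
\le\frac{e_n(t)}\rho\sqrt{\frac\pi\lambda}\le\frac{e_n(t)}2.
\end{equation}
This proves \eqref{eq:ind}.

Now let $(t,x)=(0,0)$. The Poincar\'e inequality for $\ell=0$, and the
computation \eqref{eq:second} without the factor $1/(s-t)\ge1$ for
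$\ell\ge1$, show that $\mathrm{Var}(G_\ell)\le\kappa^2e_\ell(0)^2$. As
$\theta\ge1$ and $\nu\le\frac12$, the standard deviation of $U_n$ is bounded
by \eqref{eq:stat}. Its bias is at most $\int_0^1e_{n-1}(s)\,ds$, which is
bounded by \eqref{eq:bias}. This proves the error estimate.

Let $c_n$ be the number of evaluations for $V_n(t,x)$, which is at least the
number for $U_n$. Then $c_0=0$ and
$c_n=2m^n+\sum_{\ell=1}^{n-1}m^{n-\ell}(2+c_\ell+c_{\ell-1})$. Our
assumptions force $m\ge2$, so
$c_nm^{-n}\le4+\frac32\sum_{\ell=1}^{n-1}c_\ell m^{-\ell}$. Induction gives
$c_n\le(4m)^n$. This and Remark~\ref{rem:reuse} prove
Proposition~\ref{prop:upper}.
\end{proof}

\begin{corollary}\label{cor:upper}
Theorem~\ref{thm:two}~ii) and Theorem~\ref{thm:p}~i) hold.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
By Chebyshev's inequality $U_n$ has accuracy $2A\rho^ne^\lambda$. For $p=2$
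take $n=h$, $a=\frac12$, $\rho=h^{-1/2}$, $A=2$, $\lambda=4\pi h$, and
$m=25h^2d$. Then $\kappa=2h^{1/4}$ and
$\rho\sqrt m=5\sqrt{hd}\ge1+2\kappa\theta$. As $4e^{4\pi}\le10^7$, this
proves Theorem~\ref{thm:two}~ii).

For $p>2$ we have $1/\nu=2p/(p-2)$. Fix $a\in(2\nu,1)$, and fix $m$ so large
that $\rho=3m^{-\nu}<1$ and $r=\ln(4m)/\ln(1/\rho)\le1/\nu+\delta$. Take
$A=2\theta$ and $\lambda=\max\{4\pi\rho^{-2},(K_a\theta/\rho)^{2/a}\}$. Then
$\kappa\theta=1$, so Setting~\ref{set:mlp} applies. Moreover,
$\lambda=O((\ln2d)^{2\nu/a})$, so $H=2Ae^\lambda$ is $d^{o(1)}$ as
$d\to\infty$. The least $n$ with $H\rho^n\le\eps$ satisfies
$n\le1+\ln(H/\eps)/\ln(1/\rho)$ and hence $(4m)^n\le4m(H/\eps)^r$. This
proves Theorem~\ref{thm:p}~i).
\end{proof}

\section{Lower bounds for algorithms with small reuse}

Our counterexamples contain unknown directions $v_1,\dots,v_h$ in the unit
sphere $\Sph^{b-1}$ of $\R^b$. Roughly, an evaluation gives a linear
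measurement of $v_k$ only if its argument is correlated with $v_{k-1}$.
Finding $v_k$ takes of order $b$ measurements, and each of them can serve at
most $R$ later evaluations. We begin with a standard fact about linear
measurements.

\begin{lemma}\label{lem:sphere}
Let $b\ge32$ and let $v$ be uniformly distributed on $\Sph^{b-1}$. Consider
a Borel procedure which adaptively chooses at most $b/32$ vectors
$w_i\in\R^b$, observes the numbers $\ip v{w_i}$, and returns $a\in\R^b$.
Then $\P(|\ip va|>\frac12\|a\|)\le e^{-b/20}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sphere}]
Let $n=\lfloor b/32\rfloor+1\le b/16$. Gram--Schmidt orthogonalization, with
arbitrary additional vectors where needed, gives orthonormal $e_1,\dots,e_n$
whose span contains $a$ and such that $e_i$ is a function of
$(\ip v{e_j})_{j<i}$. Given these numbers, the component of $v$ orthogonal
to $e_1,\dots,e_{i-1}$ is uniform on a sphere. Hence $(\ip v{e_i})_{i\le n}$
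has the law of the first $n$ coordinates of $v$. With independent standard
normal $G_1,\dots,G_b$ the probability in question is thus at most
\[
\P\Big(3\sum_{i\le n}G_i^2>\sum_{i>n}G_i^2\Big)
\le\E\Big[e^{\frac38\sum_{i\le n}G_i^2-\frac18\sum_{i>n}G_i^2}\Big]
=5^{n/2}(\tfrac45)^{b/2}\le e^{-b/20}.\qedhere
\]
\end{proof}

We extend $\ip\cdot\cdot$ bilinearly to $\CC^b$. The spherical cap bound
$\P(\ip vw>\delta)\le e^{-b\delta^2/2}$ for real unit vectors $w$
\cite[Lemma~2.2]{Ball}, applied to real and imaginary parts, shows for all
$c\in\CC^b$, $\delta\in(0,1]$ that
\begin{equation}\label{eq:cap}
\P\big(|\ip vc|>\delta\|c\|\big)\le4e^{-b\delta^2/2}.
\end{equation}

\begin{proposition}\label{prop:chain}
Let $h,b\in\N$, $\delta\in(0,1]$, $\eps>0$, $R\ge1$ satisfy $b\ge32$ and
\begin{equation}\label{eq:union}
h(b/64)^h\big(e^{-b/20}+4e^{-b\delta^2/2}\big)\le\tfrac12.
\end{equation}
For $v\in(\Sph^{b-1})^h$, $\sigma\in\{-1,1\}$ let
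$F_{v,\sigma}\in\cC_{d,2}$ be such that $F_{v,\sigma}(\xi)$ is Borel in
$(v,\xi)$. For $k\in\{1,\dots,h\}$ let $a_k\colon\cX\to\R^b$,
$c_k\colon\cX\to\CC^b$, and $\Phi_k$ be Borel maps. Say that $\xi\in\cX$
\emph{finds} $v_k$ if $|\ip{v_k}{a_k(\xi)}|>\frac12\|a_k(\xi)\|$, and agree
that every $\xi$ finds $v_0$. Assume for all $v,\xi,k$ the following.
\begin{enumerate}[(a)]
\item If $\xi$ does not find $v_k$, then
$F_{v,1}(\xi)=\Phi_k(\xi,(v_i)_{i\ne k},\ip{v_k}{c_k(\xi)})$.
\item If $\xi$ finds neither $v_k$ nor $v_{k-1}$ and
$|\ip{v_k}{c_k(\xi)}|\le\delta\|c_k(\xi)\|$, then
$F_{v,1}(\xi)=\Phi_k(\xi,(v_i)_{i\ne k},0)$.
\item If $\xi$ does not find $v_h$, then $F_{v,1}(\xi)=F_{v,-1}(\xi)$.
\item The values $u(0,0)$ for $F_{v,1}$ and $F_{v,-1}$ differ by more than
$2\eps$.
\end{enumerate}
Then every algorithm with reuse at most $R$ and accuracy $\eps$ on all
$F_{v,\sigma}$ makes at least $(b/(64R))^h$ evaluations.
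\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
Let $q=b/64$ and suppose that $N<(q/R)^h$. Fix the random element of the
algorithm, and let $v_1,\dots,v_h$ be independent and uniformly distributed.
Let $\xi_j,y_j$ be the run \eqref{eq:run} on $F_{v,1}$, write
$\bar P_j=P_j\cup\{j\}$, and for $k\in\{0,\dots,h\}$ let
\[
T_k=\{j\colon\xi_i\text{ finds }v_k\text{ for some }i\in\bar P_j\}.
\]
We claim that with probability greater than $\frac12$
\begin{equation}\label{eq:many}
|P_j\cap T_{k-1}|\ge q\qquad\text{for all }k\in\{1,\dots,h\},\ j\in T_k.
\end{equation}

Fix $k$. We define an auxiliary run $\tilde\xi_j,\tilde y_j$ and a set
$\tilde T$ recursively. Let $\tilde\xi_j=\Xi_j((\tilde y_i)_{i\in P_j})$,
let $j\in\tilde T$ if and only if $\tilde\xi_i$ finds $v_{k-1}$ for some
$i\in\bar P_j$, and let
\[
\tilde y_j=\Phi_k\big(\tilde\xi_j,(v_i)_{i\ne k},
\1_{\tilde T}(j)\ip{v_k}{c_k(\tilde\xi_j)}\big).
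\]
Consider the events
\begin{align*}
E_{k,j}&=\{|P_j\cap\tilde T|<q\text{ and }\tilde\xi_j\text{ finds }v_k\},\\
E'_{k,j}&=\{j\notin\tilde T\text{ and }
|\ip{v_k}{c_k(\tilde\xi_j)}|>\delta\|c_k(\tilde\xi_j)\|\},
\end{align*}
and condition on $(v_i)_{i\ne k}$. Since $P_i\subseteq P_j$ for $i\in P_j$,
one obtains $\tilde\xi_j$ by carrying out only the steps in $P_j$. These
access $v_k$ only through two real linear measurements for each element of
$P_j\cap\tilde T$. Stop this procedure, and return $0$, as soon as the
number of such elements would become at least $q$. Otherwise return
$a_k(\tilde\xi_j)$. Lemma~\ref{lem:sphere} then gives
$\P(E_{k,j})\le e^{-b/20}$. If $j\notin\tilde T$, then
$P_j\cap\tilde T=\emptyset$. In that case $\tilde\xi_j$ equals the point
obtained by always using $0$ as the last argument of $\Phi_k$, and this
point does not depend on $v_k$. Hence \eqref{eq:cap} gives
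$\P(E'_{k,j})\le4e^{-b\delta^2/2}$. By \eqref{eq:union} and $N<q^h$, with
probability greater than $\frac12$ none of these events occurs for any
$k,j$. Assume that this is the case.

We show by induction on $j$ that $\tilde\xi_j=\xi_j$ if
$P_j\cap T_k=\emptyset$, and that $\tilde y_j=y_j$ if $j\notin T_k$. Note
that $j\notin T_k$ implies $P_j\cap T_k=\emptyset$. Let
$P_j\cap T_k=\emptyset$. By the induction hypothesis both runs agree on
$P_j$. Hence $\tilde\xi_j=\xi_j$ and
\begin{equation}\label{eq:agree}
\bar P_j\cap\tilde T=\bar P_j\cap T_{k-1}.
\end{equation}
If $j\notin T_k$, then $\xi_j$ does not find $v_k$. For $j\in\tilde T$ we
get $\tilde y_j=y_j$ from (a). For $j\notin\tilde T$ we get it from (b),
because $E'_{k,j}$ does not occur. This finishes the induction.

Now let $j\in T_k$ and let $i$ be the least element of $\bar P_j\cap T_k$.
Then $P_i\cap T_k=\emptyset$, so $\tilde\xi_i=\xi_i$ and this point finds
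$v_k$. Since $E_{k,i}$ does not occur, \eqref{eq:agree} for the index $i$
yields $|P_i\cap T_{k-1}|\ge q$. As $P_i\subseteq P_j$, this proves
\eqref{eq:many}.

We count the pairs $(i,j)\in T_{k-1}\times T_k$ with $i\in P_j$. By
\eqref{eq:many} and the bound on the reuse, $q|T_k|\le R|T_{k-1}|$.
Therefore $|T_h|\le N(R/q)^h<1$, and no $\xi_j$ finds $v_h$. By (c) the runs
on $F_{v,1}$ and $F_{v,-1}$ then coincide. By Fubini's theorem there is a
$v$ for which the randomized algorithm has the same output on both problems
with probability greater than $\frac12$. But both outputs are within $\eps$
of their targets with probability at least $\frac12$. This contradicts (d)
and proves Proposition~\ref{prop:chain}.
\end{proof}

\section{Lower bounds for control sets depending on time and space}

We now construct HJB equations with explicit classical solutions to which
Proposition~\ref{prop:chain} applies. We split $[0,1]$ into $h$ intervals.
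On the $k$-th interval, counted backwards, an oscillation of the solution in
direction $v_k$ generates an oscillation in direction $v_{k+1}$. The
following lemma describes one such step.

\begin{lemma}\label{lem:beta}
Let $Z$ be a real standard normal random variable, let
$\chi(r)=\max\{0,\min\{1,4r,4-4r\}\}$, and for $s,y\in\R$ let
\[
\beta(s,y)=\int_{-\infty}^s\chi(r)e^{-r/2}\,
\E\big[|\sin(y+\sqrt{s-r}Z)|\big]\,dr.
\]
Then
\begin{enumerate}[i)]
\item $\beta$ is $C^{1,2}$, nonnegative, and bounded with bounded
derivatives, and
$(\partial_s-\frac12\partial_y^2)\beta=\chi(s)e^{-s/2}|\sin y|$,
\item there is a continuous $\gamma\colon[0,1]\times\R\to[-3,3]$ such that
$\partial_y\beta(s,y)=e^{-s/2}\gamma(s,y)\sin y$ for $s\in[0,1]$, and
\item $\beta(s,y)=0$ for $s\le0$ and $\beta(s,y)\ge\frac1{16}$ for $s\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:beta}]
The Fourier series of $|\sin|$ gives
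\[
\beta(s,y)=\frac2\pi\beta_0(s)
-\frac4\pi\sum_{n\ge1}\beta_n(s)\frac{\cos(2ny)}{4n^2-1},\qquad
\beta_n(s)=\int_{-\infty}^s\chi(r)e^{-r/2}e^{-2n^2(s-r)}\,dr.
\]
For $n\ge1$ we have $0\le\beta_n\le1/(2n^2)$ and
$\beta_n'(s)=\chi(s)e^{-s/2}-2n^2\beta_n(s)\in[-1,1]$. So the series for
$\partial_s\beta$, $\partial_y\beta$, and $\partial_y^2\beta$ converge
uniformly, and i) follows. The quotient $\sin(2ny)/\sin y$ extends to a
continuous function bounded by $2n$. Hence the series for
$\partial_y\beta/\sin y$ converges uniformly and is bounded by
$\frac8\pi\sum_{n\ge1}(4n^2-1)^{-1}=\frac4\pi$. As $4\sqrt e/\pi\le3$, this
proves ii). Finally, $|\sin|\ge\sin^2$ and
$\E[\sin^2(y+\sqrt\tau Z)]\ge\frac12(1-e^{-2\tau})$. For $s\ge1$ the
interval $[\frac14,\frac34]$ thus contributes at least
$\frac14e^{-3/8}(1-e^{-1/2})\ge\frac1{16}$ to $\beta(s,y)$. This proves
iii).
\end{proof}

\begin{theorem}\label{thm:lower}
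Let $p\in[2,\infty)$, $h,d\in\N$, $R\ge1$ satisfy
$d\ge\max\{2,40h^2\ln d\}$, and let $L=d^{1/p-1/2}$. Then
\[
N_p\Big(d,\Big(\frac{L}{10^4\sqrt h}\Big)^h,R\Big)
\ge\Big(\frac d{128hR}\Big)^h.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $b=\lfloor d/h\rfloor$ and $\kappa=L/(252\sqrt h)$. For $x\in\R^d$ let
$x_1,\dots,x_h\in\R^b$ denote its first $h$ blocks of $b$ coordinates, and
likewise for $z$. Fix $v\in(\Sph^{b-1})^h$ and $\sigma\in\{-1,1\}$. With
$\psi(s,y)=e^{-s/2}\cos y$ define functions on $[0,h]\times\R^h$ by
$w_{h+1}=\sigma$ and, for $k=h,\dots,1$,
\begin{equation}\label{eq:w}
w_k(s,y)=\psi(s-k+1,y_k)+\kappa\beta(s-k+1,y_k)\big(10+w_{k+1}(s,y)\big).
\end{equation}
Then $w_k$ depends only on $s,y_k,\dots,y_h$. Let
$\cL=\partial_s-\frac12\Delta_y$.

Let $s\in[k-1,k]$ and $r=s-k+1$. Then $w_{k+1}$ equals $\psi(r-1,y_{k+1})$
if $k<h$ and $\sigma$ if $k=h$. In both cases $\cL w_{k+1}=0$ and
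$A_k:=10+w_{k+1}\in[8,12]$. For $j<k$ we have $\chi(s-j+1)=0$. With
$B=\prod_{j<k}\kappa\beta(s-j+1,y_j)\ge0$, Lemma~\ref{lem:beta} therefore
gives
\[
\cL w_1=\kappa B\chi(r)e^{-r/2}|\sin y_k|\,A_k,\qquad
\partial_{y_k}w_1=-Be^{-r/2}(\sin y_k)\big(1-\kappa\gamma(r,y_k)A_k\big).
\]
Since $|\kappa\gamma A_k|\le\frac17$, it follows that
\begin{equation}\label{eq:reduced}
\cL w_1=14\kappa\chi(r)\phi_k|\partial_{y_k}w_1|,\qquad\text{where }
\phi_k=\frac{A_k}{14(1-\kappa\gamma(r,y_k)A_k)}\in[\tfrac12,1].
\end{equation}
Note that $\phi_k$ depends only on $(s,y_k,y_{k+1})$ if $k<h$ and only on
$(s,y_h,\sigma)$ if $k=h$.

Now substitute $s=h(1-t)$ and $y_j=\sqrt h\ip{v_j}{x_j}$. Let
$F_{v,\sigma}=(f,g)$, where $g(x)=h^{-1/2}\cos y_1$ and, for $s\in[k-1,k]$,
\begin{equation}\label{eq:f1}
f(t,x,z)=\frac L{18}\chi(r)
\max\Big\{\tfrac12\|z_k\|,\ \phi_k|\ip{v_k}{z_k}|\Big\}.
\end{equation}
The function $f$ is continuous because $\chi(0)=\chi(1)=0$. It is a seminorm
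in $z$ and is bounded by $L\|z\|\le\|z\|_p$. Hence $(f,g)\in\cC_{d,p}$. The
function $U(t,x)=h^{-1/2}w_1(s,y)$ is $C^{1,2}$ with bounded derivatives and
satisfies
\[
U(1,\cdot)=g,\qquad\nabla_{x_k}U=(\partial_{y_k}w_1)v_k,\qquad
\partial_tU+\tfrac12\Delta_xU=-\sqrt h\,\cL w_1.
\]
At $z=\nabla_xU$ the second entry attains the maximum in \eqref{eq:f1},
since $\phi_k\ge\frac12$. By \eqref{eq:reduced} and $14\kappa\sqrt h=L/18$,
the function $U$ solves \eqref{eq:pde}. Lemma~\ref{lem:mild}~ii) gives
$u(0,0)=h^{-1/2}w_1(h,0)$. By \eqref{eq:w} the values for $\sigma=\pm1$
differ by
\[
\frac2{\sqrt h}\prod_{k=1}^h\kappa\beta(h-k+1,0)
\ge\frac2{\sqrt h}\Big(\frac L{4032\sqrt h}\Big)^h
>2\Big(\frac L{10^4\sqrt h}\Big)^h.
\]
This is condition (d) of Proposition~\ref{prop:chain}.

Let $\delta=1$ and $c_k=x_k$. Let $a_k=z_k$ for evaluations of $f$ and
$a_k=0$ for evaluations of $g$. Define $\Phi_k$ by the formulas for
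$F_{v,1}$, with $\ip{v_k}{z_k}$ replaced by $0$ and $\ip{v_k}{x_k}$ replaced
by the real part of the last argument. If a point with $s\in[k-1,k]$ does
not find $v_k$, then \eqref{eq:f1} equals $\frac L{36}\chi(r)\|z_k\|$,
whatever the value of $\phi_k\in[\frac12,1]$. This gives (a) and (c). For
$k\ge2$ the only other place where $v_k$ occurs is $\phi_{k-1}$, so it gives
(b) as well. For $k=1$ condition (b) is void.

Finally, $d\ge40\ln2$ and hence $b\ge d/(2h)\ge20h\ln d\ge32$. The left-hand
side of \eqref{eq:union} is thus at most
$5h64^{-h}d^he^{-b/20}\le\frac12$. Proposition~\ref{prop:chain} now proves
Theorem~\ref{thm:lower}.
\end{proof}

\begin{remark}
Without a bound on the reuse, $2d+1$ evaluations solve these examples
exactly. Indeed, $2b$ values of $\cos(\sqrt h\ip{v_k}{\cdot})$ determine
$v_k$ up to its sign. For $k=1$ they are values of $\sqrt h\,g$. Evaluating
\eqref{eq:f1} at $r=\frac12$, $x_k=0$, $z_k=\pm v_k$ reveals $A_k$, hence
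such a value for $v_{k+1}$ or, if $k=h$, the sign $\sigma$.
\end{remark}

The case $p=2$ of Theorem~\ref{thm:lower} is Theorem~\ref{thm:two}~i). It
remains to compare the exponents.

\begin{corollary}\label{cor:lower}
Theorem~\ref{thm:two}~iii) and Theorem~\ref{thm:p}~ii) hold.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
For small $\eps$ let $h_-$ be the largest $h$ with
$(10^{-4}/\sqrt h)^h\ge\eps$, and let $h_+$ be the least $h$ with
$(10^7/\sqrt h)^h\le\eps$. By Theorem~\ref{thm:two}~i) and~ii) both limits
lie in $[h_-,h_+]$. As $\eps\to0$ we have
$\frac12h_\pm\ln h_\pm\sim\ln(1/\eps)$. This proves
Theorem~\ref{thm:two}~iii).

Next let $p>2$ and $\nu=\frac12-\frac1p$, and let $C,r$ be as in
Theorem~\ref{thm:p}~ii). Fix $h$, let $\eps=(10^{-4}h^{-1/2}d^{-\nu})^h$,
and let $d\to\infty$. The admitted reuse is $d^{o(1)}$, so
Theorem~\ref{thm:lower} gives $h\le C+r\nu h$. Since $h$ is arbitrary,
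$r\ge1/\nu$.
\end{proof}

\section{Lower bounds for constant control sets}\label{sec:const}

A constant control set has no direct access to $(t,x)$. We therefore add
oscillating terms to the terminal condition, whose gradients encode the time
and the blocks $x_k$. The term which encodes $x_k$ also masks the direction
$v_k$ in the gradient. We choose its frequency so that the heat flow damps
it after $v_k$ has entered the solution and before $v_k$ is needed. This
leads to an explicit approximate solution.

Throughout this section $h\in\N$ is fixed and $d$ is sufficiently large in
terms of $h$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $d\to\infty$
and are uniform in all variables other than $h$.

\begin{setting}\label{set:const}
Let $b=\lfloor d/(4h+4)\rfloor$ and identify $\CC$ with $\R^2$. Split the
first $1+(h+1)(3b+2)$ coordinates of $x,z\in\R^d$ as
\[
\big(x_0,(x_k,y_k,r_k)_{k=1}^{h+1}\big),\quad
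\big(z_0,(z_k,\zeta_k,\rho_k)_{k=1}^{h+1}\big)\ \in\
\R\times(\R^b\times\CC^b\times\CC)^{h+1}.
\]
Let $\Lambda=1+\ln d$, $\delta=\Lambda/\sqrt b\le1$, $\mu=1/(2h)$, and for
$k\in\{1,\dots,h+1\}$ let
\[
\lambda_k=\Lambda^{h+2-k},\qquad\eta_k=d^{-2}\Lambda^{-(h+3)k},\qquad
C_k(s)=e^{-\lambda_ks}.
\]
Let $v\in(\Sph^{b-1})^h$, $v_{h+1}=0$, $\sigma\in\{-1,1\}$, let $\sigma_k=1$
for $k<h$, and let $\sigma_h=(7+\sigma)/8$. Let
$f=\mu\sum_{k=1}^h\max\{I_k,J_k,K_k\}$, where
\begin{align*}
I_k(z)&=\max\big\{\tfrac12\|z_k\|,\sigma_k|\ip{v_k}{z_k}|\big\}
+\big|\rho_{k+1}+\ip{v_{k+1}}{\zeta_{k+1}}\big|,\\
J_k(z)&=\tfrac12\|z_k\|+|\rho_{k+1}|+\delta\|\zeta_{k+1}\|,\\
K_k(z)&=|\rho_k|+(1-\tfrac1d)|\rho_{k+1}|.
\end{align*}
For $k\in\{1,\dots,h\}$ let $s_k=1/\lambda_{k+1}$ and $D_k=C_k-C_{k+1}/d$.
Let $B_1=\eta_1$, and for $s\in[0,1]$ let
\begin{align*}
B_k(s)&=\mu\eta_k\int_0^s\1_{\{\tau>s_{k-1}\}}C_k(\tau)\,d\tau
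\qquad(2\le k\le h),\\
H(s)&=\mu\sum_{k=1}^h\int_0^s\Big(C_{k+1}(\tau)+\1_{\{\tau<s_k\}}D_k(\tau)
+\1_{\{\tau>s_k\}}\sigma_kB_k(\tau)\Big)\,d\tau,\\
w(s,x)&=\sum_{k=1}^{h+1}C_k(s)\,\mathrm{Re}\Big[e^{-i\sqrt{2\lambda_k}\,x_0}
\big(r_k+\eta_k\ip{x_k}{y_k}\big)\Big]
+\sum_{k=1}^hB_k(s)\ip{v_k}{x_k}+H(s).
\end{align*}
Finally, let $\Pi$ be the metric projection onto the ball
$\{\|x\|\le2\sqrt d\}$, and let $g(x)=d^{-3/4}w(0,\Pi x)$.
\end{setting}

The term $I_k$ passes from $v_k$ to $v_{k+1}$. The term $J_k$ hides $I_k$
from the algorithm. The term $K_k$ overrides both as long as $v_k$ is
masked.

\begin{lemma}\label{lem:approx}
Assume Setting~\ref{set:const}. Then $(f,g)\in\cC_{d,*}$, and the mild
solution satisfies $u(0,0)=d^{-3/4}\big(H(1)+O(d^{-9/4})\big)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Each of $I_k,J_k,K_k$ is a seminorm bounded by $2\|z\|$, so $f$ is a
seminorm bounded by $\|z\|$. On $\{\|x\|\le2\sqrt d\}$ we have
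$\|\nabla_xw(0,x)\|=O(\sqrt{\lambda_1d})=o(d^{3/4})$. Hence $g$ is
$1$-Lipschitz and $(f,g)\in\cC_{d,*}$.

We record some properties of the coefficients. Since
$\lambda_k-\lambda_{k+1}=\lambda_{k+1}\ln d$ and $\lambda_ks_k=\Lambda$,
\begin{equation}\label{eq:D}
D_k(s)=C_k(s)\big(1-e^{-\lambda_{k+1}(s_k-s)\ln d}\big)
\qquad\text{and}\qquad C_k(s_k)=\frac1{ed}.
\end{equation}
For $k\ge2$ we have $s_{k-1}=1/\lambda_k$ and $s_k\ge2/\lambda_k$, so
$B_k(s_k)\ge\mu\eta_k(e^{-1}-e^{-2})/\lambda_k$. Together with
$\lambda_k\le\Lambda^{h+1}$ and $B_1=\eta_1$ this shows for all $k\le h$
that
\begin{equation}\label{eq:B}
0\le B_k\le\eta_k\le d^{-2}\qquad\text{and}\qquad
B_k(s)\ge\tfrac\mu5\Lambda^2\eta_{k+1}\quad\text{for }s\ge s_k.
\end{equation}

Let $\cL=\partial_s-\frac12\Delta_x$. This operator annihilates the first
sum in $w$. Hence, except at the times $s_k$, we have
$\cL w=\mu\sum_{k=1}^h(C_{k+1}+Q_k)$ with
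\[
Q_k=\begin{cases}D_k&\text{if }s<s_k,\\
\sigma_kB_k+\eta_{k+1}C_{k+1}\ip{v_{k+1}}{x_{k+1}}&\text{if }s>s_k.
\end{cases}
\]
The components of $z=\nabla_xw(s,x)$ satisfy
\begin{equation}\label{eq:grad}
\rho_k=C_ke^{i\sqrt{2\lambda_k}\,x_0},\quad\zeta_k=\eta_k\rho_kx_k
\quad(k\le h+1),\qquad
\|z_k-B_kv_k\|\le\eta_kC_k\|y_k\|\quad(k\le h).
\end{equation}
Let $\hat I_k,\hat J_k,\hat K_k$ be the values of $I_k,J_k,K_k$ at this $z$,
each diminished by $C_{k+1}$. Then
\[
f(\nabla_xw)-\cL w=\mu\sum_{k=1}^h\mathcal R_k,\qquad
\mathcal R_k=\max\{\hat I_k,\hat J_k,\hat K_k\}-Q_k.
\]

Let $G$ be the set of all $x$ with $\|x\|\le2\sqrt d$ and
$\max_{k\le h}|\ip{v_k}{x_k}|\le\Lambda$, and let
$\pi_k=2\sqrt d\,\eta_kC_k$. Let $x\in G$. By \eqref{eq:grad} the last
summand of $I_k$ equals $C_{k+1}(1+\eta_{k+1}\ip{v_{k+1}}{x_{k+1}})$. The
first summand is $1$-Lipschitz in $z_k$ and equals $\sigma_kB_k$ at
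$B_kv_k$. Moreover, $\delta\|x_{k+1}\|=O(\Lambda)$. Therefore
\begin{equation}\label{eq:pieces}
\begin{gathered}
\big|\hat I_k-\sigma_kB_k-\eta_{k+1}C_{k+1}\ip{v_{k+1}}{x_{k+1}}\big|
\le\pi_k,\\
\hat J_k=\tfrac12B_k+O(\pi_k+\Lambda\eta_{k+1}),\qquad\hat K_k=D_k.
\end{gathered}
\end{equation}
In particular, $\hat I_k$ and $\hat J_k$ are $O(d^{-2}+\pi_k)$. We
distinguish three cases.
\begin{enumerate}[1.]
\item Let $s\le s_k-d^{-1/4}$. Then \eqref{eq:D} gives
$D_k\ge d^{-5/4}/(2e)$, whereas $\hat I_k$ and $\hat J_k$ are $O(d^{-3/2})$.
Hence $\mathcal R_k=0$.
\item Let $s_k-d^{-1/4}<s<s_k$. Then \eqref{eq:D} and
$\lambda_kd^{-1/4}\le1$ give $C_k\le1/d$ and $D_k\ge0$. So $\hat I_k$ and
$\hat J_k$ are $O(d^{-2})$, and hence $\mathcal R_k=O(d^{-2})$.
\item Let $s>s_k$. Then \eqref{eq:D} gives $D_k<0$ and
$\pi_k\le d^{-1/2}\eta_k$. By \eqref{eq:B} we have
$\pi_k+\Lambda\eta_{k+1}=o(B_k)$. Thus $\hat I_k\ge(\frac34-o(1))B_k$ and
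$\hat J_k\le(\frac12+o(1))B_k$. So $\hat I_k$ attains the maximum, and
\eqref{eq:pieces} gives $|\mathcal R_k|\le\pi_k\le d^{-5/2}$.
\end{enumerate}

For arbitrary $x$, \eqref{eq:grad} gives $\mathcal R_k=O(1+\|x\|)$. Also
$w(0,x)-w(0,\Pi x)$ is $O(1+\|x\|^2)$ and vanishes on $G$. For a standard
normal vector $Z$ in $\R^d$ and $t\in[0,1]$, Gaussian concentration gives
$\P(\sqrt tZ\notin G)\le e^{-d/2}+2he^{-\Lambda^2/2}$, which decays faster
than every power of $d$. The three cases and the Cauchy--Schwarz inequality
hence show that
\[
\|w(0,Z)-w(0,\Pi Z)\|_{L^2}
+\int_0^1\big\|(f(\nabla_xw)-\cL w)(1-t,\sqrt tZ)\big\|_{L^2}\,dt
=O(d^{-9/4}).
\]
We apply Lemma~\ref{lem:mild}~ii) to $U(t,x)=d^{-3/4}w(1-t,x)$. Since $f$ is
positively homogeneous and $w(1,0)=H(1)$, this proves
Lemma~\ref{lem:approx}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Let $F_{v,\sigma}=(f,g)$ be as in Setting~\ref{set:const}. We verify the
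assumptions of Proposition~\ref{prop:chain} with $\eps=d^{-3}$. The
functions $B_k$ do not depend on $\sigma$, and $s_h=1/\Lambda\le\frac12$. By
\eqref{eq:B} the two values of $H(1)$ thus differ by
\[
\frac\mu4\int_{s_h}^1B_h(\tau)\,d\tau\ge\frac{\mu^2\Lambda^2}{40}\eta_{h+1}
\ge d^{-2}\Lambda^{-(h+3)(h+1)}.
\]
By Lemma~\ref{lem:approx} the two values of $u(0,0)$ differ by at least
$d^{-11/4-o(1)}>2d^{-3}$. This is (d).

For evaluations of $f$ let $a_k=z_k$ and $c_k=\zeta_k$. For evaluations of
$g$ let $a_k=0$, and let $c_k$ be the block $x_k$ of $\Pi x$. Define
$\Phi_k$ by the formulas for $F_{v,1}$, with $\ip{v_k}{a_k}$ replaced by $0$
and $\ip{v_k}{c_k}$ replaced by the last argument (by its real part in the
case of $g$). Since $H(0)=0$ and $B_k(0)=0$ for $k\ge2$, the function $g$
depends on $(v,\sigma)$ only through $\ip{v_1}{c_1}$. So (a)--(c) hold for
evaluations of $g$.

Now consider an evaluation of $f$. If it does not find $v_k$, then the first
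summand of $I_k$ equals $\frac12\|z_k\|$. This gives (a) and (c). Let
$k\ge2$ and suppose that it does not find $v_{k-1}$ either. The last
argument $c$ of $\Phi_k$ occurs only in $I_{k-1}$, and for
$|c|\le\delta\|\zeta_k\|$ this term is
\[
\tfrac12\|z_{k-1}\|+|\rho_k+c|\le J_{k-1}(z).
\]
Hence $\Phi_k$ takes the same value for all such $c$. This gives (b).

Finally, $b\delta^2=\Lambda^2\ge(\ln d)^2$, so \eqref{eq:union} holds for
large $d$. Proposition~\ref{prop:chain} and $b\ge d/(9h)$ give
$N_*(d,d^{-3},R)\ge(d/(600hR))^h$. The last claim of the theorem follows by
choosing $h>c/(1-\vartheta)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ball} K.~Ball. An elementary introduction to modern convex
geometry. In \emph{Flavors of Geometry}, MSRI Publ.\ 31, Cambridge
University Press, 1997, 1--58.

\bibitem{RLP} T.~Beretti, T.~Do, A.~Fern\'andez-Hern\'andez, A.~Jentzen, and
B.~Kuckuck. Polynomial tractability through nonlinear Monte Carlo: Gradient
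dependent semilinear heat equations can be solved without the curse of
dimensionality. arXiv:2612.44687.

\bibitem{BV} E.~Bernstein and U.~Vazirani. Quantum complexity theory.
\emph{SIAM J.\ Comput.} 26 (1997), 1411--1473.

\bibitem{DJ} D.~L.~Donoho and I.~M.~Johnstone. Minimax risk over
$\ell_p$-balls for $\ell_q$-error. \emph{Probab.\ Theory Related Fields} 99
(1994), 277--303.

\bibitem{EHJK} W.~E, M.~Hutzenthaler, A.~Jentzen, and T.~Kruse. Multilevel
Picard iterations for solving smooth semilinear parabolic heat equations.
arXiv:1607.03295.

\bibitem{HJK} M.~Hutzenthaler, A.~Jentzen, and T.~Kruse. Overcoming the
curse of dimensionality in the numerical approximation of parabolic partial
differential equations with gradient-dependent nonlinearities.
arXiv:1912.02571.

\bibitem{HJKNW} M.~Hutzenthaler, A.~Jentzen, T.~Kruse, T.~A.~Nguyen, and
P.~von Wurstemberger. Overcoming the curse of dimensionality in the
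numerical approximation of semilinear parabolic partial differential
equations. \emph{Proc.\ R.\ Soc.\ A} 476 (2020), 20190630.

\bibitem{HKN} M.~Hutzenthaler, T.~Kruse, and T.~A.~Nguyen. On the speed of
convergence of Picard iterations of backward stochastic differential
equations. arXiv:2107.01840.

\bibitem{HN} M.~Hutzenthaler and T.~A.~Nguyen. Full history recursive
multilevel Picard approximations suffer from the curse of dimensionality for
the Hamilton-Jacobi-Bellman equation of a stochastic control problem.
arXiv:2506.23969.

\bibitem{Nem} A.~Nemirovski. On parallel complexity of nonsmooth convex
optimization. \emph{J.\ Complexity} 10 (1994), 451--463.

\bibitem{NY} A.~S.~Nemirovsky and D.~B.~Yudin. \emph{Problem Complexity and
Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{NNW} A.~Neufeld, T.~A.~Nguyen, and S.~Wu. Multilevel Picard
approximations overcome the curse of dimensionality in the numerical
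approximation of general semilinear PDEs with gradient-dependent
nonlinearities. arXiv:2311.11579.

\bibitem{YZ} J.~Yong and X.~Y.~Zhou. \emph{Stochastic Controls: Hamiltonian
Systems and HJB Equations}. Springer, 1999.
\end{thebibliography}

\end{document}
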